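# The Memory Needed for Online Maximum Likelihood Estimation of Web Page Change Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

A crawler that revisits a web page learns only whether the page has changed since the previous visit. The maximum likelihood estimator (MLE) of the change rate combines these bits with the lengths of the intervals between visits. It has no closed form and is usually recomputed from the whole history. For this reason, Avrachenkov, Patil, and Thoppe proposed online estimators that discard the lengths. We ask how many bits must be kept between visits to output the MLE itself, to a given accuracy, with probability $2/3$.

We prove matching upper and lower bounds in two settings. The first is their Poisson model, with real-valued visit times, a known visit rate, and a change rate in a known interval. There, error $k^{-\gamma}$ after $k$ visits takes $\Theta(\log k)$ bits if $0<\gamma\le1$, and $((\gamma-1)^2+o(1))\log^2k/\log\log k$ bits if $\gamma>1$. The second allows arbitrary histories with integer visit times up to $T$. There, relative error $\epsilon\le1/\log^2T$ takes $\Theta(B^2\log(2T/B^4))$ bits, where $B=\min\{\log(1/\epsilon),T^{1/4}\}$. In particular, polynomially small error costs $\Theta(\log^3T)$ bits and the exact MLE costs $\Theta(\sqrt T)$.

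## 1 Introduction

A search engine schedules its crawler using an estimate of how often each page changes. It tracks a great many pages, so the record kept for each must be small. The data are also incomplete, since a visit does not reveal how many changes took place after the previous one.

For visits at irregular times, Cho and Garcia-Molina [2] derived the MLE of the change rate. It is the root of an equation with one transcendental term for every detected change. The moment matching estimator of Upadhyay et al. [3] is also defined by an equation that grows with the history.

Avrachenkov, Patil, and Thoppe [1] therefore treat both as offline methods. They propose three online alternatives, one based on the law of large numbers (LLN) and two on stochastic approximation. All three ignore the interval lengths, and this has a statistical cost. Let the change rate be $\Delta$ and the visit rate be $p$. By the delta method, the LLN estimator has asymptotic variance $\Delta(\Delta+p)^2/p$. The Fisher information of a full observation is $2p\sum_{n\ge1}(p+n\Delta)^{-3}$. Their product tends to $2\zeta(3)\approx2.40$ as $p/\Delta\to0$.

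This raises the question of how close to the MLE an online method can get. Efficient recursive estimators are classical [4], and polynomial summaries of a likelihood are well known [5, 6]. However, we know of no earlier tight bound on the memory needed to reproduce this MLE.

We give such bounds. In the model of [1], logarithmic memory is enough to stay within $1/k$ of the MLE, far below its statistical error of order $k^{-1/2}$. It is not enough for any smaller power of $k$, and we find the required memory together with its leading constant. For arbitrary histories on an integer clock, we determine the memory up to constant factors at every relative accuracy from $1/\log^2T$ to exact computation.

Section 2 gives the model and summarizes the results. Section 3 analyzes our estimators. Section 4 proves the lower bounds and discusses related techniques, and Section 5 lists open questions. The appendix contains the complex analysis behind the lower bounds.

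## 2 Setup, Goal, and Key Contributions

**Setup**: A page is accessed at times $0=t_0<t_1<\cdots$. The $j$-th observation is $(\tau_j,I_j)$, where $\tau_j=t_j-t_{j-1}$ and $I_j$ indicates a change in $(t_{j-1},t_j]$. Let $\phi(x)=x/(e^x-1)$, with $\phi(0)=1$, and define

$$F_k(\theta)=\sum_{j\le k}I_j\phi(\theta\tau_j),\qquad U_k=\sum_{j\le k}(1-I_j)\tau_j,\qquad \ell_k(\theta)=F_k(\theta)-\theta U_k.$$

The derivative of the log-likelihood of a Poisson change rate $\theta$ is $\ell_k(\theta)/\theta$. Once both values of $I_j$ have occurred, the MLE $\hat\Delta_k$ is the unique positive zero of $\ell_k$. Before that, any output is accepted.

An *$S$-bit online algorithm* keeps a state in $\{0,1\}^S$. It computes each new state from the old state and the new observation, and its output $\tilde\Delta_k$ from the state. In the lower bounds, these maps may also depend on the index of the observation and on a random seed, free of charge. Our estimators need neither privilege, although one uses fresh coin flips. Scratch space within a step is not counted.

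We consider two settings.

- *Poisson setting.* As in [1], the $\tau_j$ are IID exponential with known rate $p$, and the page changes independently as a Poisson process of rate $\Delta$. Bounds $0<\Delta_-<\Delta_+$ are known. The required accuracy must hold with probability at least $2/3$ for every $\Delta\in[\Delta_-,\Delta_+]$. Constants may depend on $p$ and $\Delta_\pm$.
- *Worst-case setting.* The $\tau_j$ are positive integers with sum at most $T$, and the bits are arbitrary. The algorithm knows $T$ and $\epsilon=2^{-b}$. On every such history it must achieve $|\tilde\Delta_k-\hat\Delta_k|\le\epsilon\hat\Delta_k$ with probability at least $2/3$. Constants are absolute, and $T$ is sufficiently large.

We write $\log$ for the binary logarithm. The following elementary facts are used throughout.

- **(P1)** On $[0,\infty)$, $-1\le(\ln\phi)'\le0$. Hence $\phi$ is 1-Lipschitz and $1-x\le\phi(x)\le1$. In the worst-case setting, this gives $1/T\le\hat\Delta_k\le T$.
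- **(P2)** If $c>0$ and $|z-c|\le2c/3$, then $|\phi(z)|\le|z|/(e^{\Re z}-1)\le2\phi(\Re z)\le2$.
- **(P3)** The derivative of $w\mapsto\tau/(e^{\tau/w}-1)$ is $(x/\sinh x)^2\in(0,1]$, where $x=\tau/(2w)$.
- **(P4)** Since $\ell_k'\le-U_k$, we have $|\theta-\hat\Delta_k|\le|\ell_k(\theta)|/U_k$. Suppose a continuous function is within $E$ of $\ell_k$ on an interval containing $\hat\Delta_k\pm E/U_k$. Then it has a zero there, and every such zero is within $E/U_k$ of $\hat\Delta_k$.

**Goal**: Find the least $S$ that achieves a given accuracy in each setting.

**Key Contributions**: We give three estimators.

- *Local Polynomial (LP) Estimator*: It keeps a rounded Taylor expansion of $\ell_k$ around the LLN estimate.
- *Power Sum (PS) Estimator*: It keeps rounded power sums of the interval lengths in each dyadic range.
- *PS Estimator with Sampling*: It updates a similar summary on only a few randomly chosen observations.

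We then show that their memory use is optimal. Specifically, the following hold.

1. In the Poisson setting, the least memory for error $k^{-\gamma}$ at time $k$ is
$$\Theta(\log k)\ \text{ if }0<\gamma\le1,\qquad \big((\gamma-1)^2+o(1)\big)\frac{\log^2k}{\log\log k}\ \text{ if }\gamma>1.$$
This follows from Theorems 1 and 6, with $b$ a large constant in the first case and $b=(\gamma-1)\log k$ in the second.

2. In the worst-case setting with $b\ge2\log\log T$, the least memory is
$$\Theta\big(B^2\log(2T/B^4)\big),\qquad B=\min\{b,T^{1/4}\}.$$
This follows from Theorems 3, 5, and 7. For $b\ge\log T$, a deterministic algorithm attains it.

## 3 Analysis of the Three Estimators

### 3.1 LP Estimator

After $m$ observations, all later values of the MLE are likely to lie in a window of width about $m^{-1/2}$. It is enough to remember $\ell_m$ on that window.

Let $\hat I_m=\sum_{j\le m}I_j$, and let $x_m=p\hat I_m/(m+1-\hat I_m)$ be the LLN estimator of [1]. Put $\rho_m=m^{-1/2}\log m$ and $c_m=x_{m'}$, where $m'$ is the largest power of two not exceeding $m$. For a series $f=\sum_ia_i(\theta-c_m)^i$, obtain $[f]_m$ by rounding each $a_i$ toward zero to a multiple of $2^{-b}m^{-2}(2\rho_m)^{-i}$.

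Fix a power of two $m_0$ of order $b/\log^2b$. The estimator stores the first $m_0$ observations, with lengths rounded to precision $2^{-2b}$. It computes $P_{m_0}=[\ell_{m_0}]_{m_0}$ from them and discards them. Afterwards it uses the update rule

$$P_m=\big[P_{m-1}+I_m\phi(\theta\tau_m)-(1-I_m)\theta\tau_m\big]_m. \tag{1}$$

Its output at time $k$ is a zero of $P_k$ in $J_k=[x_k-\rho_k/3,\,x_k+\rho_k/3]$. It gives up if the stored numbers exceed the bounds derived below.

**Theorem 1.** *Consider the Poisson setting, with $b$ sufficiently large. During the first $k$ observations, the LP estimator uses at most*
$$(1+o(1))\,b^2/\log b+O(\log k)$$
*bits, where $o(1)$ refers to $b\to\infty$. For every $\Delta\in[\Delta_-,\Delta_+]$, with probability $1-O(1/\log b)$,*
$$|\tilde\Delta_k-\hat\Delta_k|\le2^{-b}/k\quad\text{for all }k\ge b.$$

*Proof.* Consider partial sums of centered IID variables with bounded variance, and fix $c>0$. Apply Kolmogorov's inequality on dyadic blocks. With probability $1-O(1/\log m_0)$, the $m$-th sum is at most $c\sqrt m\log m$ in absolute value for all $m\ge m_0$.

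We apply this to the centered versions of $I_j$, $\tau_j$, and $(1-I_j)\tau_j$. We also apply it to the summands of $\ell_m(\Delta)$, which have mean zero. By (P4), with probability $1-O(1/\log b)$, every $m\ge m_0$ satisfies

$$|x_m-\Delta|\le\frac{\rho_m}{10},\qquad|\hat\Delta_m-\Delta|\le\frac{\rho_m}{10},\qquad U_m\ge c'm,\qquad t_m\le\frac{2m}p, \tag{2}$$

for a constant $c'>0$. Assume (2) from now on.

*Memory.* Let $R=\Delta_-/4$, and let $R_m$ be $R$ minus the total distance traveled by the center between times $m_0$ and $m$. This distance is $O(\rho_{m_0})$, so $R_m\ge R/2$. Give a series about $c_m$ the norm $\sum_i|a_i|R_m^i$.

Neither recentering nor rounding toward zero increases this norm. By (P2) and Cauchy's estimates, the $j$-th summand of $\ell_m$ has norm $O(1+\tau_j)$. Hence the $i$-th coefficient of $P_m$ is at most $Cm(2/R)^i$ in absolute value. It is therefore specified by an integer of absolute value at most $2^{\Lambda-i\lambda}$, where

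$$\Lambda=b+3\log m+O(1),\qquad\lambda=\log\frac R{4\rho_m}=\Big(\frac12-o(1)\Big)\log m.$$

Coefficients with $i>\Lambda/\lambda$ vanish. The others occupy

$$\frac{\Lambda^2}{2\lambda}+O(\Lambda)=(1+o(1))\frac{b^2}{\log m}+O(b+\log m)$$

bits, and $\log m\ge(1-o(1))\log b$. The counters take $O(\log k)$ bits. The initial phase takes $O(m_0b)=o(b^2/\log b)$ bits.

*Accuracy.* By (2), $|\theta-c_m|\le\rho_m$ whenever $\theta\in J_k$ and $m_0\le m\le k$. Thus the $m$-th rounding changes values on $J_k$ by at most $2^{1-b}m^{-2}$. By (P1), rounding the initial lengths contributes $O(m_02^{-2b})$. So $|P_k-\ell_k|=O(2^{-b}/m_0)$ on $J_k$. Since $|\hat\Delta_k-x_k|\le\rho_k/5$ and $U_k\ge c'k$, (P4) gives the claim for large $b$. ∎

*Remark 2.* Once $m\ge2^b$, the degree of $P_m$ is bounded by a constant. From then on, like the estimators of [1], rule (1) updates only a bounded number of registers.

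### 3.2 PS Estimator

In the worst case, a single observation can move the MLE a long way. We therefore approximate $F_k$ on the whole positive axis.

Let $n=\lceil B^2\rceil$. The estimator stores $U_k$ exactly. Among the intervals with $I_j=1$, it also stores exactly the multiset of lengths $\tau\le n$ and the multiset of remaining lengths $\tau\ge T/n$.

Every other such length lies in a dyadic range $[A,2A)$. Each of these ranges has $d$ registers $Z_{A,0},\dots,Z_{A,d-1}$, with the update rule

$$Z_{A,i}\leftarrow Z_{A,i}+(\tau_j/A-3/2)^i. \tag{3}$$

Each increment is rounded to a multiple of $2^{-d}$.

**Theorem 3.** *Consider the worst-case setting with $b\ge\log T$. For a suitable $d=O(b)$, this record occupies $O(B^2\log(2T/B^4))$ bits and always determines the MLE to relative error $2^{-b}$. If $b\ge T^{1/4}$, it determines the MLE exactly.*

*Proof.* A multiset of short lengths is a nonnegative integer vector $(m_1,\dots,m_n)$ with $\sum_iim_i\le T$. The unit cubes based at these vectors lie in the simplex $\{y\ge0:\sum_iiy_i\le T+n^2\}$. So their number is at most

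$$\frac{(T+n^2)^n}{(n!)^2}\le\big(e^2(1+T/n^2)\big)^n.$$

There are at most $n$ long lengths. By conjugation of partitions, the same bound counts their multisets. If $b\ge T^{1/4}$, every length is short or long, and we are done.

Otherwise $B=b$, and $O(\log(2T/B^4))$ dyadic ranges are in use. Each needs $O(d(d+\log T))$ bits. Write

$$\phi\big(\theta A(3/2+u)\big)=\sum_{i\ge0}a_i(\theta A)u^i.$$

By (P2), $|a_i(\theta A)|\le2$ for all $\theta>0$. Also $|u|\le1/2$ on the range. Replacing the contribution of each range to $F_k$ by $\sum_{i<d}a_i(\theta A)Z_{A,i}$ thus causes a total error of at most $T(2d+4)2^{-d}$.

Choose $d=O(b)$ to make this at most $\epsilon/(2T)$. Since $U_k\ge1$ and $\hat\Delta_k\ge1/T$, (P4) completes the proof. ∎

### 3.3 PS Estimator with Sampling

When $b$ is much smaller than $\log T$, rule (3) wastes precision, because it must absorb up to $T$ rounding errors. Sampling reduces the number of roundings. We first need a summary with small relative error.

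Let $\mathcal F$ consist of the functions
$$f(\theta)=T^{-3}+\int\phi(\theta\tau)\,\mu(d\tau)$$
for which $\mu$ is a nonnegative measure on $[1,T]$ and $f(0)\le T^2$.

**Proposition 4.** *If $0<\eta\le1/\log T$, then $\mathcal F$ has a subset of size $2^{O(\log^2(1/\eta)\log T)}$ that approximates every member within a factor $e^{\pm\eta}$ on all of $[0,\infty)$.*

*Proof.* Put $d=\lceil3\log(1/\eta)\rceil$ and

$$n_s=\big\lceil\log\big(T^{-3}+\mu\{\tau<2^{s+1}\}\big)\big\rceil,\qquad r_s=1+n_s-n_{s-2}.$$

For $0\le s\le\log T$, split $[2^s,2^{s+1})$ into $r_s$ equal cells. The sum of the $r_s$ telescopes, so there are $O(\log T)$ cells.

Record the numbers $n_s$. Mark the cells of mass below $2^{-d}T^{-3}$; each contributes at most $2^{-d}f$. For every other cell, with center $c$ and width $\omega$, record its mass rounded up to a power of two, say $M$. Record also the first $11d$ moments of $(\tau-c)/\omega$ on the cell, to precision $2^{-11d}M$. The whole record has $O(d^2\log T)$ bits.

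Fix $\theta$ and $s$. Suppose first that $\theta2^s\ge2(r_s+d)$. We have $f(\theta)\ge2^{n_{s-2}-1}\phi(\theta2^{s-1})$ and $\phi(2x)\le2e^{-x}\phi(x)$. Hence the whole range contributes at most $2^{n_s}\phi(\theta2^s)\le2^{1-d}f(\theta)$.

Otherwise $\theta\omega\le4d$. By (P1) and (P2), the Taylor coefficients of $u\mapsto\phi(\theta(c+\omega u))$ are at most $2e^{6d}$ times the minimum of $\phi(\theta\tau)$ on the cell. Since $|u|\le1/2$, the record determines the cell's contribution to relative error $O(de^{6d}2^{-11d})=O(2^{-d})$.

Thus two functions with the same record satisfy $|f-f'|\le O(2^{-d}\log T)(f+f')$. Keeping one function for each record proves the claim. ∎

We now define the estimator. Let $\mathcal G$ be the set of integer powers of $e^{\epsilon/8}$ in $[1/(2T),2T]$, and put

$$K=10^4|\mathcal G|/\epsilon^2,\qquad Q=\lceil20K|\mathcal G|\log T\rceil,\qquad\eta=\epsilon/(16Q).$$

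The state consists of $U_k$ and a function $f$, initially the constant $T^{-3}$. An observation $(\tau,1)$ is accepted with probability

$$\pi=\min\Big\{1,\ K\max_{\theta\in\mathcal G}\frac{\phi(\theta\tau)}{f(\theta)}\Big\}.$$

On acceptance, $f$ is replaced by an approximation to $f+\phi(\cdot\,\tau)/\pi$ from Proposition 4. The estimator gives up if this sum leaves $\mathcal F$. It outputs the smallest $\theta\in\mathcal G$ with $f(\theta)\le\theta U_k$.

**Theorem 5.** *Consider the worst-case setting with $2\log\log T\le b\le\log T$. This estimator uses $O(b^2\log T)$ bits and has relative error at most $2^{-b}$ with probability at least $2/3$.*

*Proof.* Since $\log T\le\epsilon^{-1/2}$, we have $\log(1/\eta)=O(b)$. This gives the memory bound.

Let $\hat f$ be $T^{-3}$ plus the exact sum of the accepted terms $\phi(\cdot\,\tau)/\pi$. If the estimator gives up, continue the definition of $\hat f$ with $\pi=1$. The final $\hat f$ then has mean $\bar F=T^{-3}+F_k$.

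Through the first $Q$ roundings, $f/\hat f\in[e^{-\epsilon/16},e^{\epsilon/16}]$, and so $T^{-3}\le\hat f\le2T^2$. Each of these acceptances multiplies $\hat f$ at some grid point by at least $1+1/(2K)$. This can happen at most $16K|\mathcal G|\log T<Q$ times. Hence the bound on $f/\hat f$ holds until the estimator gives up.

Giving up requires $\hat f(0)>T^2/2$, which has probability $O(1/T)$ by Markov's inequality. A step with $\pi<1$ adds conditional variance at most $\phi(\theta\tau)f(\theta)/K$ at each $\theta\in\mathcal G$. Therefore $\operatorname{Var}\hat f(\theta)\le2\bar F(\theta)^2/K$. By Chebyshev's inequality, with probability at least $2/3$, the estimator does not give up and $f/\bar F\in[e^{-\epsilon/8},e^{\epsilon/8}]$ on all of $\mathcal G$.

Now $F_k$ is decreasing and $F_k(\hat\Delta_k)=\hat\Delta_kU_k\ge1/T$. So, on the grid, $f(\theta)>\theta U_k$ when $\theta<e^{-\epsilon/8}\hat\Delta_k$, and $f(\theta)\le\theta U_k$ when $\theta\ge e^{\epsilon/4}\hat\Delta_k$. The output thus lies between $e^{-\epsilon/8}\hat\Delta_k$ and $e^{3\epsilon/8}\hat\Delta_k$. ∎

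## 4 Matching Lower Bounds

Both proofs resume the algorithm from one state with several different continuations. Each correct answer reveals one approximate value of $F$ for the part of the history already read. We show that a few such values carry many bits.

### 4.1 Poisson Setting

**Theorem 6.** *Consider an $S$-bit online algorithm in the Poisson setting.*

1. *If it achieves error $2^{-b}/k$ at a time $k\ge b^4$, then $S\ge(1-o(1))\,b^2/\log b$ as $b\to\infty$.*
2. *If it achieves error $k^{-\gamma}$ at time $k$, for a fixed $\gamma>0$, then $S=\Omega(\log k)$.*

*Proof.* By (P4) and Chebyshev's inequality, $\hat\Delta_k-\Delta=O_P(k^{-1/2})$ uniformly in $\Delta$.

For Statement 2, draw $\Delta$ uniformly. For some seed, the output is within $O(k^{-\gamma}+k^{-1/2})$ of $\Delta$ with probability at least $1/2$. There are only $2^S$ possible outputs, and the claim follows.

For Statement 1, change the unit of time so that $\Delta_-<1<\Delta_+$. The permitted error becomes $O(2^{-b}/k)$. For a small constant $c_0$, put

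$$m=\lceil b\log b\rceil,\qquad\rho=\frac{c_0}{\sqrt m},\qquad d=\Big\lceil\frac b{\log(1/(4\rho))}\Big\rceil\sim\frac{2b}{\log b}.$$

Let $n=O(d)$, the intervals $L_1,\dots,L_n\subset[1,2]$, and the map $\Psi$ be as in Proposition 9.

*Step 1: Many continuations of one prefix.* Put $\Delta_l=1+l\rho/(4d)$ for $1\le l\le4d$. Given $\tau_j$, the bit $I_j$ is a function of a Poisson count. So the relative entropy of one observation under $\Delta_l$, with respect to rate 1, is at most $\rho^2/p$. By Pinsker's inequality, the two laws of the first $m$ observations are within $0.01$ in total variation.

Draw one prefix of length $m$ at rate 1. For each $l$, extend it independently to length $k$ at rate $\Delta_l$, and run the algorithm with a common seed. Call run $l$ *good* if its output has the required accuracy and is within $\rho/(16d)$ of $\Delta_l$.

Since $k^{-1/2}=o(\rho/d)$, each run is good with probability at least $0.6$. Hence at least $d$ runs are good with probability at least $0.4$.

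Except with probability $ne^{-\Omega(m/n)}=o(1)$, every $L_i$ contains the length of a prefix observation with a change. Select the first such observation for each $i$, and let $y\in\prod_iL_i$ be the vector of their lengths. Now fix the seed, the continuations, the selected indices, and all other prefix observations. We can do so in such a way that at least $d$ runs are good with conditional probability at least $1/3$. The conditional density of $y$ is at most $(Cn)^n$.

*Step 2: One state confines $\Psi(y)$ to a small box.* Classify the successful vectors $y$ by the state after the prefix and by their first $d$ good runs. There are at most $2^{S+4d}$ classes. Within a class, these runs have common outputs $\theta_1,\dots,\theta_d\in[1,1+2\rho]$, which are at least $\rho/(8d)$ apart.

By (P3), $|\ell_k(\theta)|\le k|\theta-\hat\Delta_k|/\hat\Delta_k$. So for $y,y'$ in one class, the function

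$$D(\theta)=\sum_{i\le n}\big(\phi(\theta y_i)-\phi(\theta y'_i)\big)=\sum_{r\ge0}D_r(\theta-1)^r$$

is $O(2^{-b})$ at every $\theta_l$.

By (P2), $|D_r|\le4n(3/2)^r$. The terms with $r\ge d$ therefore contribute at most $8n(3\rho)^d\le8n2^{-b}$ at these points. By Proposition 8(a), the remaining polynomial is at most $2^{O(d)-b}$ on the circle $|\theta-1|=\rho$. Cauchy's estimates give

$$|\Psi_r(y)-\Psi_r(y')|=|D_r|\le2^{O(d)-b}\rho^{-r},\qquad0\le r<d.$$

Since $(d-1)\log(1/\rho)\le b+2d$, the image of a class under $\Psi$ lies in a box of volume at most $2^{O(d^2)-bd/2}$.

*Step 3: Counting.* Proposition 9 now yields

$$1/3\le2^{S+4d}\,(Cn)^n\,2^{O(d^2)-bd/2}.$$

Thus $S\ge bd/2-O(d^2)=(1-o(1))\,b^2/\log b$. ∎

### 4.2 Worst-case Setting

Integer lengths cannot hide information in their fine digits. We instead encode about $B^2$ bits in each dyadic range, through the choice of which lengths occur.

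**Theorem 7.** *In the worst-case setting with $b\ge2\log\log T$, every online algorithm uses $\Omega(B^2\log(2T/B^4))$ bits.*

*Proof.* For a small absolute constant $c$, put

$$\beta=\lfloor cB\rfloor,\quad N=\beta^2,\quad m=144\beta,\quad A_s=2^s\cdot32m\beta,\quad L=\Big\lfloor\tfrac12\log\frac T{3NA_0}\Big\rfloor.$$

Then $\beta\to\infty$ as $T\to\infty$, and $\frac12\log(2T/B^4)\le L\le\log T\le2^{b/2}$.

For $0\le s<L$, *scale $s$* is the set of $N$ integers $A_s(1+i/N)$, $0\le i<N$. Let $X$ be any subset of the union of the scales. Its prefix consists of the observations $(\tau,1)$ for $\tau\in X\cup\{1\}$. If we append $(U,0)$, the reciprocal $w$ of the MLE solves

$$G_X(w):=\sum_{\tau\in X\cup\{1\}}\frac\tau{e^{\tau/w}-1}=U.$$

By (P3), $1/2\le G_X'(w)\le NL+1$ for $w\ge1$.

*Step 1: The continuations.* Fix $s$, and write $A=A_s$, $W=A/\beta$, and $h=W/(3m+1)$. Note that $h\ge A/(4m\beta)\ge8$. For $1\le i\le3m$, *query $(s,i)$* appends $(U,0)$ with

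$$U=\big\lceil G_{X\cap[1,A)}(W+ih)\big\rceil.$$

This value depends only on the scales below $s$. The total duration of the history is at most $3NL2^LA_0\le T$.

By inequality (5) in the appendix, the lengths $\tau\ge A$ contribute $O(A\beta e^{-\beta/2})\le h/8$ to $G_X(W+ih)$. So $|G_X(W+ih)-U|\le h/8$, and the solution $w_i(X)$ is within $h/4$ of $W+ih$. In particular, these solutions lie in $[W,2W]$ and are at least $W/(8m)$ apart.

*Step 2: Any $m$ correct answers determine a scale.* Suppose $X$ and $X'$ first differ at scale $s$. Suppose also that $m$ of the queries $(s,i)$ have an output that is correct for both. For each of these, $|w_i(X)-w_i(X')|\le8\epsilon W$. Hence

$$\big|(G_X-G_{X'})(w_i(X))\big|\le8\epsilon W(NL+1)\le16\beta\,2^{-b/2}A.$$

For small enough $c$, this contradicts Proposition 10.

*Step 3: Counting.* Fix a seed for which the algorithm is correct on at least $2/3$ of the triples $(X,s,i)$. For at least a third of the sets $X$, at least half of the queries are answered correctly. For each such $X$, at least $L/4$ scales have $m$ or more correct answers.

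Describe such an $X$ by the state after its prefix, its cardinality, the set of correctly answered queries, and its intersections with the scales that have fewer than $m$ correct answers. By Step 2, different sets have different descriptions. Therefore

$$\tfrac13\,2^{NL}\le2^S\,(NL+1)\,2^{3mL}\,2^{3NL/4}.$$

Since $m=o(N)$, we obtain $S\ge NL/5$ for large $T$. ∎

### 4.3 Comparison with the Existing Literature

The closest statistical work summarizes a likelihood by a few coefficients. Michel [5] studies derivatives of the log-likelihood as statistics that are sufficient to higher order. Huggins, Adams, and Broderick [6] use polynomial approximate sufficient statistics for generalized linear models. Luo and Song [7] update a quadratic summary online. The expansions in Section 3 follow these ideas. What we add is the choice of ranges and precisions that attains the optimal number of bits, and the proof of optimality.

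The term $\log^2(1/\epsilon)$ reflects the metric entropy of analytic functions [8]. That theory does not by itself give our lower bounds, because crawl histories generate only a thin subset of such functions. Propositions 9 and 10 show that this subset is rich enough.

Several techniques are borrowed. The sampling in Section 3.3 follows online importance sampling [9] and its combination with compression in [10]. Decoding one scale given the lower ones is the augmented indexing argument [11]. Proposition 10 adapts the approach of Borwein, Erdélyi, and Kós [12], who bound polynomials with coefficients $0,\pm1$ from below on $[0,1]$. Our version concerns the likelihood kernel and holds at any sufficiently separated set of points, which is what randomized algorithms require.

## 5 Conclusion and Future Work

The MLE of a page's change rate can be tracked online. In the model of [1], logarithmic memory reproduces it to within $1/k$, and no larger exponent is possible with that memory. For arbitrary histories with integer times, the cost rises from $\Theta(\log^3T)$ bits at polynomial accuracy to $\Theta(\sqrt T)$ bits when $T^{1/4}$ binary digits are requested.

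Three questions remain. We do not have a tight worst-case bound for $\epsilon>1/\log^2T$. The estimator of Section 3.3 is optimal in memory, but we have not made it fast. Finally, Statement 1 of Theorem 6 uses real-valued access times, and its counterpart for Poisson accesses recorded on a coarse clock is open.

## Appendix A Analytic Properties of the Likelihood Kernel

We begin with three standard tools.

**Proposition 8.**

*(a) Suppose $n$ real nodes $y_i$ are at least $\delta/n$ apart, and $z\in\mathbb C$ is within $R$ of each. Then*
$$\sum_i\prod_{j\ne i}\frac{|z-y_j|}{|y_i-y_j|}\le(2eR/\delta)^{n-1}.$$

*(b) Let $h$ be analytic, with $|h|\le H$, on $|z-3/2|\le4$. On $|z-3/2|\le1$, it differs from its Lagrange interpolant at any $n$ distinct nodes of $[1,2]$ by at most $\frac43(3/7)^nH$.*

*(c) Let $\Omega$ be a bounded domain containing a closed disc $E_1$ and a compact set $E_2$. There is $\alpha\in(0,1)$ such that every bounded analytic $h$ on $\Omega$ satisfies $\max_{E_2}|h|\le(\max_{E_1}|h|)^\alpha(\sup_\Omega|h|)^{1-\alpha}$.*

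*Proof.* For (a), order the nodes. The $i$-th product is at most $(Rn/\delta)^{n-1}/((i-1)!(n-i)!)$. Sum over $i$ and use $n^{n-1}/(n-1)!\le e^{n-1}$. Part (b) follows from Hermite's contour formula for the remainder. Part (c) is the two-constants theorem [13, Section 4.3]. ∎

The next result says that the first $d$ Taylor coefficients of $F$ at $\theta=1$ cannot concentrate. For $0\le r<d$ and $1\le i\le n$, put

$$\psi_r(z)=\frac{z^r\phi^{(r)}(z)}{r!},\qquad\Psi_r(y)=\sum_{i\le n}\psi_r(y_i),\qquad L_i=\Big[1+\frac{i-1}n,\ 1+\frac{i-1/2}n\Big].$$

**Proposition 9.** *There is an absolute integer $K_0$ such that, for $n=K_0d$ and every box $E\subset\mathbb R^d$,*
$$\operatorname{vol}\Big\{y\in\prod_iL_i:\Psi(y)\in E\Big\}\le2^{O(d^2)}\operatorname{vol}(E).$$

*Proof.* We first show that the $d\times n$ Jacobian of $\Psi$ has least singular value at least $\sigma=2^{-O(d)}$ throughout $\prod_iL_i$. For a unit vector $\xi\in\mathbb R^d$, let $f=\sum_r\xi_r\psi_r'$. It suffices to show that $\max_i|f(y_i)|\ge2^{-O(d)}$.

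The function $\phi$ has a simple pole at $z_0=2\pi\sqrt{-1}$, with residue $z_0$. Writing $v=z_0/(z-z_0)$, the principal part of $\sum_r\xi_r\psi_r$ at $z_0$ is $v\sum_r\xi_r(-1-v)^r$. The substitution $v\mapsto-1-v$ is an involution on polynomials of degree less than $d$, and its matrix entries are at most $2^d$ in absolute value. Hence some Laurent coefficient of $f$ at $z_0$ has modulus at least $2^{-O(d)}$.

Let $\Omega=\{|z|<6\}\cup\{|z-z_0|<2\}$ and $h(z)=(z-z_0)^{d+1}f(z)$. The closure of $\Omega$ contains no other pole of $\phi$, so $h$ is analytic on it. Cauchy's estimates on $\partial\Omega$ and the maximum principle give $|h|\le2^{O(d)}$ on $\Omega$. The Laurent coefficient gives $\max_{|z-z_0|=1}|h|\ge2^{-O(d)}$. By Proposition 8(c),

$$\max_{|z-3/2|\le1}|h|\ge2^{-O(d)}. \tag{4}$$

None of these constants depends on $K_0$. Choose $K_0$ so that the error in Proposition 8(b) is at most half the bound in (4). Proposition 8(a) then gives $\max_i|h(y_i)|\ge2^{-O(d)}$, which proves the claim about the Jacobian.

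The second derivatives of $\Psi$ are at most $2^{O(d)}$. Cut $\prod_iL_i$ into cubes of side $\delta=2^{-O(d)}$, on each of which the Jacobian varies by at most $\sigma/2$ in operator norm. In one cube, let $V$ be the row space of the Jacobian at the center.

On every slice of the cube parallel to $V$, we have $|\Psi(y)-\Psi(y')|\ge\sigma|y-y'|/2$. So the preimage of $E$ in that slice has $d$-dimensional volume at most $(2/\sigma)^d\operatorname{vol}(E)$. The projection of the cube onto $V^\perp$ has volume at most $(\sqrt n\,\delta)^{n-d}$. Apply Fubini's theorem and sum over at most $\delta^{-n}$ cubes. The total is at most $n^{n/2}(2/(\sigma\delta))^d\operatorname{vol}(E)$, as required. ∎

The last result shows that order $\beta$ digits of accuracy distinguish all subsets of $\beta^2$ lengths.

**Proposition 10.** *Let $\beta$ be a positive integer and $A>0$. Put $N=\beta^2$, $m=144\beta$, and $W=A/\beta$. Let*
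$$D(w)=\sum_\tau c_\tau\frac\tau{e^{\tau/w}-1},\qquad c_\tau\in\{0,\pm1\},$$
*be a finite sum over numbers $\tau\ge A$ that are at least $A/N$ apart, with $c_\tau\ne0$ for some $\tau<2A$. If $w_1,\dots,w_m\in[W,2W]$ are at least $W/(8m)$ apart, then $\max_i|D(w_i)|\ge2^{-C\beta}A$ for an absolute constant $C$.*

*Proof.* By scaling, assume $A=1$. Let $\tau_0\in[1,2)$ be the least length with a nonzero coefficient, and put $f(w)=e^{\tau_0/w}D(w)$. Suppose $x=\Re(1/w)>0$. The term of $f$ with $\tau=\tau_0+t$ has modulus at most

$$\frac{\tau e^{-tx}}{1-e^{-\tau x}}\le\Big(2+t+\frac1x\Big)e^{-tx}\le\Big(2+\frac2x\Big)e^{-tx/2}.$$

The values of $t$ are at least $1/N$ apart, so

$$|D(w)|\le e^{-\tau_0x}\Big(2+\frac2x\Big)\Big(1+\frac{2N}x\Big). \tag{5}$$

Put $w_*=1/(6N)$. At this point the first term of $f$ has modulus at least 1, and the others sum to at most $3/(e^3-1)$ in modulus. Hence $|f(w_*)|\ge1/2$.

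On the half-plane $\Re w\ge w_*/2$, we have $N/x\le|w/w_*|^2/3$ and $|w/w_*|\ge1/2$. So (5) gives $|f(w)|\le44|w/w_*|^4$. Thus $g(w)=(w_*/w)^5f(w)$ is analytic there and satisfies $|g(w)|\le44w_*/|w|$.

Let $\Pi(w)=\prod_i(w_i-w)$. On the boundary line of the half-plane, $|w-w_*|=|w|$ and

$$\Big|\frac{\Pi(w_*)}{\Pi(w)}\Big|\le\prod_i\frac{w_i-w_*}{w_i-w_*/2}\le e^{-mw_*/(4W)}=e^{-6}.$$

Also, $\int w_*|w|^{-2}\,|dw|=2\pi$ along this line. Applying the residue theorem in the half-plane to $g(w)\Pi(w_*)/((w-w_*)\Pi(w))$ gives

$$\frac12\le|g(w_*)|\le44e^{-6}+\sum_i|g(w_i)|\prod_{j\ne i}\frac{|w_*-w_j|}{|w_i-w_j|}.$$

Here $44e^{-6}<1/4$ and $|g(w_i)|\le e^{2\beta}|D(w_i)|$. By Proposition 8(a), the products sum to at most $(32e)^m$. Therefore $\max_i|D(w_i)|\ge\frac14e^{-2\beta}(32e)^{-144\beta}$, which completes the proof. ∎
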